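\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\J}{\mathcal J}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\YM}{\mathcal Y_M}

\title{Optimal Regional Quarantine for a Spatiotemporal SQEIAR Epidemic Model: Arbitrary Horizons, an Asymptotic Cotangent Law, and the Limits of Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal regional quarantine and treatment in the SQEIAR reaction--diffusion model of Elghandouri, Ezzinbi and Mezzan. The cost weights are positive, and the initial data are bounded and nonnegative, with a nonzero susceptible population. We extend the existence and the characterization of optimal controls to every dimension and every horizon $\tau\in(0,\infty]$, without discounting. We then show that every optimal quarantine rate equals $\frac{\pi}{m\tau}\cot\frac{\pi t}{2\tau}+O(t^{-2}\log t)$ on the quarantine region for $t\ge2$, uniformly in $\tau$. Here $m$ is the volume fraction of the region, and the leading term involves no other parameter. The order of the remainder is sharp when $m<1$. We also find the exact $1/\tau$ term in the optimal cost. The optimal solution is unique when the initial number of infections lies below a threshold that depends on the coefficients, the weights and bounds on the data, but not on $\tau$. The unconditional uniqueness asserted in the original work is false: on every domain we construct data and weights with two optimal solutions.
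\end{abstract}

\noindent\textbf{Keywords:} Epidemic models; reaction--diffusion systems; optimal control; infinite horizon; uniqueness.

\noindent\textbf{AMS classification:} 35K57; 49J20; 49K20; 92D30.

\section{Introduction}

During the first year of the COVID-19 pandemic, quarantine and the care of patients were the main tools of public health authorities. Quarantine is expensive, so it was often limited to selected regions and relaxed as the situation improved. A planner who uses a mathematical model for this purpose needs to know how fast the restrictions should be relaxed, how much the answer depends on the planning horizon, and whether the model singles out one best policy.

These questions have been approached from several directions. An impulsive SQEIAR model without spatial structure was studied in \cite{Abbasi}, regional control of a fractional SIR model in \cite{Ahmad}, and optimality conditions for activator--inhibitor systems in \cite{CCM}. On an infinite horizon, an ordinary SIR model with a hospital constraint was treated in \cite{FG}. For parabolic equations, the results of \cite{KP} concern small initial data, while \cite{CJ} estimates the error of finite-horizon approximations for a monotone scalar equation under a second-order condition. Long horizons are also the subject of turnpike theory \cite{TZ}, where polynomial estimates are known for some linear oscillating systems \cite{ZT}. Uniqueness in bilinear control usually requires a short horizon or a small initial state. It was recently obtained for all horizons in \cite{ED}, for exponentially stable systems with a sufficiently expensive scalar control. Non-uniqueness was proved for tracking problems with suitable targets in \cite{Pighin,CH}, and was observed numerically in an ordinary lockdown model in \cite{Caulkins}.

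The closest work to ours is that of Elghandouri, Ezzinbi and Mezzan \cite{EEM}, who introduced a spatial SQEIAR model with reinfection, regional quarantine and treatment. For a finite horizon and dimension at most three, their Theorem 4.3 asserts the existence of a unique optimal solution. Their Theorem 5.2 describes it implicitly through an adjoint system. Uniqueness is deduced there from convexity of the cost. This argument does not apply, because the state depends nonlinearly on the controls.

We keep their model and cost, with positive weights and bounded nonnegative data such that $S_0\not\equiv0$. The precise assumptions are in Section \ref{s:model}. Our results are the following.
\begin{enumerate}
\item Optimal solutions exist and satisfy the optimality conditions in every dimension and for every $\tau\in(0,\infty]$ (Theorems \ref{t:exist} and \ref{t:pmp}).
\item Every optimal solution obeys an explicit asymptotic law, uniformly in $\tau$ and without a smallness or second-order assumption (Theorem \ref{t:law}). For $\tau=\infty$ we also compute the first correction, which depends on the shape of the quarantine region (Theorem \ref{t:shape}).
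\item The optimal solution is unique if the initial number of infections is small enough. The threshold is independent of $\tau$, and the susceptible population may be large enough to make the disease-free state unstable (Theorem \ref{t:unique}).
\item Uniqueness fails in general. For every domain, region and set of epidemiological coefficients, and every large finite $\tau$, there are constant data and weights with two optimal solutions (Theorem \ref{t:non}). Thus the uniqueness assertion of \cite[Theorem 4.3]{EEM} needs an additional hypothesis.
\end{enumerate}

The main difficulty is that optimal solutions drive the susceptible density to zero, where quarantine has no effect. The linearization at this limit is not stabilizable, and on an infinite horizon the adjoint state is unbounded. We therefore work with the product of the susceptible density and its adjoint variable, and reduce the optimality system to a perturbation of an integrable planar system. The reduction rests on the following classical facts. We write $\av g=|\Omega|^{-1}\int_\Omega g\,dx$ and $\|g\|_\ell=\av{|g|^\ell}^{1/\ell}$.

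\begin{theorem}[see \cite{Davies,CK}]
Let $\Omega\subset\mathbb R^d$ be a bounded connected domain with smooth boundary, and let $D>0$. The Neumann heat semigroup $e^{tD\Delta}$ is positive, preserves constants and means, and is contractive on $L^\ell(\Omega)$ for $1\le\ell\le\infty$. There are $c,C>0$ such that
\begin{align}
\|e^{tD\Delta}g\|_\infty&\le Ct^{-d/(2\ell)}\|g\|_\ell &&(0<t\le1),\label{H1}\\
e^{D\Delta}g&\ge c\av g &&(g\ge0),\label{H2}\\
\|e^{tD\Delta}g-\av g\|_\infty&\le Ce^{-ct}\|g\|_\infty &&(t\ge0).\label{H3}
\end{align}
\end{theorem}

Section \ref{s:model} recalls the model, and Section \ref{s:state} gives estimates for its solutions. Optimal solutions are constructed in Section \ref{s:exist} and characterized in Section \ref{s:pmp}. Their asymptotic form is found in Section \ref{s:law}, and uniqueness is examined in Section \ref{s:unique}. We end with a discussion of the COVID-19 example and a conclusion.

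\section{SQEIAR Epidemic Model}\label{s:model}

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected domain with smooth boundary. The union $\Omega_n$ of the $n$ quarantine regions is a measurable subset of $\Omega$ of positive measure. We denote its indicator function by $\chi$ and put
\[
m=\av\chi=|\Omega_n|/|\Omega|.
\]
The densities $y=(S,Q,E,A,I,R)$ of susceptible, quarantined, exposed, asymptomatic, infected and recovered individuals satisfy
\begin{equation}\label{model}
\left\{\begin{aligned}
\partial_tS&=D_1\Delta S-\Lambda S+\xi R-vS,\\
\partial_tQ&=D_2\Delta Q+vS,\\
\partial_tE&=D_3\Delta E-kE+\Lambda S,\\
\partial_tA&=D_4\Delta A-\eta A+(1-z)kE,\\
\partial_tI&=D_5\Delta I+zkE+(1-p)\eta A-(f+u)I,\\
\partial_tR&=D_6\Delta R-\xi R+(\alpha f+u)I+p\eta A,
\end{aligned}\right.
\end{equation}
with $\Lambda=\delta E+\mu A+(1-q)I$ and $y(0)=y_0$. All partial differential equations in this paper carry homogeneous Neumann conditions. We assume throughout that
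\[
D_i,\ \delta,\ \mu,\ 1-q,\ k,\ \eta,\ f>0,\qquad \xi\ge0,\qquad p,z,\alpha\in(0,1).
\]
The treatment rate $u$ and the quarantine rate $v$ belong to
\[
\Uad=\{w=(u,v)\text{ measurable on }(0,\tau)\times\Omega:\ 0\le u\le1,\ 0\le v\le\chi/n\}.
\]
Thus our $v$ is the product $\chi v$ of \cite{EEM}. Controls are extended by zero for $t>\tau$. We write $\|u\|^2=\int_0^\tau\av{u^2}\,dt$, and likewise for $v$ and $w$. For $M\ge1$, let
\[
\YM=\{y_0\in L^\infty(\Omega)^6:\ 0\le y_{i,0}\le M\text{ for all }i,\ \av{S_0}\ge1/M\}.
\]
We also put
\[
s(t)=\av{S(t)},\qquad X=(E,A,I),
\]
and let $\gamma$ be half the smallest positive number among $k,\eta,f,\xi$.

Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $M$, $\Omega$, $\Omega_n$, $n$, the coefficients and the cost weights. \emph{They never depend on $\tau$ or on the control.} Pointwise estimates hold almost everywhere and are uniform in $x$.

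\section{Existence of solutions}\label{s:state}

By a solution we mean a mild solution that is bounded on bounded time intervals. It is also a weak solution, and it is strong for $t>0$. The boundedness proof in \cite{EEM} estimates a density pointwise by its integral, which is not valid in general. We therefore include a proof. It uses the known $L^\ell$-energy method of \cite{Kouachi,FMTY}, and we claim no novelty for it.

\begin{theorem}\label{t:state}
For $y_0\in\YM$ and $w\in\Uad$, system \eqref{model} has a unique global solution. It is nonnegative, and
\begin{equation}\label{bounds}
\|y(t)\|_\infty\le C,\qquad \|S(t)\|_2\le C_0\max_i\|y_{i,0}\|_\infty\qquad(t\ge0),
\end{equation}
where $C_0\ge1$ is independent of $M$ and of the weights. For each finite $T$, the map $w\mapsto y$ is Lipschitz from $\Uad$, with its $L^2$ norm, into $C([0,T];L^2(\Omega)^6)$. It sends weak-$*$ convergent sequences to sequences converging strongly in $L^2((0,T)\times\Omega)^6$.
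\end{theorem}

\begin{proof}
The reaction terms are locally Lipschitz and quasi-positive. Hence there is a unique local nonnegative solution, which continues as long as it is bounded (see \cite{Pierre}). Adding the equations shows that $\sum_i\av{y_i}$ is nonincreasing.

Fix an integer $\ell\ge2$ and $\theta\ge1$ with $4D_1D_3\theta^2>(D_1+D_3)^2$. Set
\[
H=\sum_{j=0}^\ell\binom\ell j\theta^{j^2}S^jE^{\ell-j},\qquad
\mathcal L=\av{H+Q^\ell+A^\ell+I^\ell+R^\ell}.
\]
Since $\partial_SH\ge\partial_EH\ge0$, the term $\Lambda S$ makes a nonpositive contribution to $\mathcal L'$. All other reaction terms are linear with bounded coefficients. The dissipation of $H$ by diffusion is
\[
\ell(\ell-1)\sum_{j=0}^{\ell-2}\binom{\ell-2}jS^jE^{\ell-2-j}
\Big[D_1\theta^{(j+2)^2}|\nabla S|^2+(D_1+D_3)\theta^{(j+1)^2}\nabla S\cdot\nabla E+D_3\theta^{j^2}|\nabla E|^2\Big],
\]
and each bracket is positive definite. Therefore
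\[
\mathcal L'+\mathcal L+c\sum_i\|\nabla y_i^{\ell/2}\|_2^2\le C\sum_i\|y_i\|_\ell^\ell .
\]
The interpolation inequality $\|g\|_\ell^\ell\le\epsilon\|\nabla g^{\ell/2}\|_2^2+C_\epsilon\|g\|_1^\ell$ and the mass bound give $\mathcal L'+\mathcal L\le C\|y_0\|_1^\ell$. Hence $\|y(t)\|_\ell\le C_\ell\|y_0\|_\infty$, with $C_\ell$ independent of $M$.

The case $\ell=2$ is the second bound in \eqref{bounds}. For $\ell>d$, the reaction terms are uniformly bounded in $L^{\ell/2}$. Duhamel's formula on $[\max(0,t-1),t]$ and \eqref{H1} then give the first bound, and with it global existence.

Lipschitz dependence follows from Gronwall's lemma. The states are bounded in $L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)$, so they are relatively compact in $L^2((0,T)\times\Omega)$ by the Aubin--Lions lemma. Passing to the limit in \eqref{model} and using uniqueness proves the last assertion.
\end{proof}

Since $\Lambda+v\le C$, estimate \eqref{H2} gives
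\begin{equation}\label{harnack}
S(t+1,x)\ge c\,s(t)\qquad(t\ge0).
\end{equation}
Given a solution, let $\Phi(t,r)$ be the evolution operator of the linear system
\[
\partial_tZ=\operatorname{diag}(D_3,D_4,D_5)\Delta Z+
\begin{pmatrix}-k+\delta S&\mu S&(1-q)S\\(1-z)k&-\eta&0\\zk&(1-p)\eta&-f-u\end{pmatrix}Z .
\]
Note that $X(t)=\Phi(t,0)X(0)$.

\begin{lemma}\label{l:decay}
For $0\le r\le t$ and $1\le\ell\le\infty$,
\begin{equation}\label{Phi}
\|\Phi(t,r)\|_{L^\ell\to L^\ell}\le C\exp\Big(-\gamma(t-r)+C\int_0^t\av{\chi S}\Big).
\end{equation}
In particular, if $\int_0^\tau\av{\chi S}\le C$, then for $r\le t\le\tau$,
\begin{equation}\label{decay}
\|\Phi(t,r)\|_{L^\ell\to L^\ell}\le Ce^{-\gamma(t-r)},\qquad
\|X(t)\|_\infty+\xi\|R(t)\|_\infty\le Ce^{-\gamma t}.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=k/(\eta-\gamma)$, $b=(k+\eta a)/(f-\gamma)$ and $\beta=\delta+\mu a+(1-q)b$. By \eqref{H1},
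\[
\|S(t)\|_\infty\le Ch^{-d/2}s(t-h)+Ch\qquad(0<h\le1,\ t\ge h).
\]
Fix $h$ small. Using \eqref{harnack}, we obtain $\|S(t)\|_\infty\le(k-\gamma)/\beta+g(t)$, where $g\ge0$ and $\int_0^tg\le C+C\int_0^t\av{\chi S}$.

By Duhamel's formula, the $L^\ell$ norms of the components of $Z$ are dominated by the solution of the cooperative system
\begin{gather*}
e_1'=-ke_1+\Big(\frac{k-\gamma}\beta+g\Big)\big(\delta e_1+\mu e_2+(1-q)e_3\big),\\
e_2'=-\eta e_2+ke_1,\qquad e_3'=-fe_3+ke_1+\eta e_2 .
\end{gather*}
The vector $(1,a,b)\exp(-\gamma(t-r)+\beta\int_r^tg)$ is a supersolution. This proves \eqref{Phi}. The bound on $\xi R$ follows from the last equation of \eqref{model}, because $\xi=0$ or $\xi\ge2\gamma$.
\end{proof}

\section{Existence of the optimal solutions}\label{s:exist}

Let $\rho_1,\rho_3,\rho_4,\rho_5,\sigma_1,\sigma_2>0$. For $\tau\in(0,\infty]$, the cost of \cite{EEM}, divided by $|\Omega|$, is
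\[
\J_\tau(w)=\int_0^\tau\Big\langle\rho_1\chi S+\rho_3E+\rho_4A+\rho_5I+\frac{\sigma_1}2u^2+\frac{\sigma_2}2v^2\Big\rangle dt .
\]
We put $V_\tau=\inf_{\Uad}\J_\tau$.

\begin{definition}
A control $w\in\Uad$ is optimal if $\J_\tau(w)=V_\tau<\infty$. Together with its state, it forms an optimal solution.
\end{definition}

\begin{theorem}\label{t:exist}
For $y_0\in\YM$ and every $\tau\in(0,\infty]$, an optimal solution exists. Moreover, $V_\tau\uparrow V_\infty$ as $\tau\to\infty$, and $V_\infty\le K$ for a constant $K$ that is uniform on $\YM$.
\end{theorem}

\begin{proof}
We first find a control of finite cost on $(0,\infty)$. Take $u=0$ and $v=\lambda(t)\chi$, with $\lambda(t)=n^{-1}(1+t)^{-2/3}$. Since $\lambda$ decreases,
\[
\int_0^t\av{\chi S}\le\frac{\av{Q(t)}}{\lambda(t)}\le C(1+t)^{2/3}.
\]
By \eqref{Phi}, $X$ and hence $\xi R$ are $O(e^{-\gamma t/2})$. For $t\ge1$, \eqref{harnack} and $s'\le\xi\av R$ give
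\[
\av{\chi S(t)}\ge cs(t-1)\ge cs(t)-Ce^{-\gamma t/2}.
\]
Thus $s'\le-c\lambda s+Ce^{-\gamma t/2}$, and so $s(t)\le C\exp(-ct^{1/3})$. As $\lambda\in L^2(0,\infty)$, the cost is at most a constant $K$.

For finite $T$, the set $\Uad$ is weak-$*$ sequentially compact, and $\J_T$ is sequentially lower semicontinuous by Theorem \ref{t:state}. Hence a minimizer $w_T$ exists. Clearly $V_T$ is nondecreasing and $V_T\le V_\infty$. Let $w$ be a weak-$*$ limit of $w_T$ along a sequence $T\to\infty$. For every finite $t$,
\[
\J_t(w)\le\liminf\J_t(w_T)\le\lim V_T\le V_\infty .
\]
Letting $t\to\infty$ shows that $w$ is optimal and that $\lim V_T=V_\infty$.
\end{proof}

In particular, every control with $\J_\tau(w)\le K$ satisfies \eqref{decay}, and by \eqref{harnack} also
\begin{equation}\label{integrable}
\int_0^\tau s\,dt+\|w\|^2\le C .
\end{equation}

\section{Necessary Optimality Conditions}\label{s:pmp}

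The adjoint variable of $Q$ vanishes identically. We write $P=(p_1,0,p_3,p_4,p_5,p_6)$, and the adjoint system along $(y,w)$ is
\begin{equation}\label{adj}
\left\{\begin{aligned}
-\partial_tp_1&=D_1\Delta p_1-(\Lambda+v)p_1+\Lambda p_3+\rho_1\chi,\\
-\partial_tp_3&=D_3\Delta p_3-kp_3+\delta S(p_3-p_1)+(1-z)kp_4+zkp_5+\rho_3,\\
-\partial_tp_4&=D_4\Delta p_4-\eta p_4+\mu S(p_3-p_1)+(1-p)\eta p_5+p\eta p_6+\rho_4,\\
-\partial_tp_5&=D_5\Delta p_5-(f+u)p_5+(1-q)S(p_3-p_1)+(\alpha f+u)p_6+\rho_5,\\
-\partial_tp_6&=D_6\Delta p_6+\xi(p_1-p_6).
\end{aligned}\right.
\end{equation}
Let $(\hat y,\hat w)$ be another admissible pair with the same initial data. Tildes denote differences, so that $\tilde y=\hat y-y$ and $\tilde w=\hat w-w$. The reaction terms are quadratic in $(y,w)$. Differentiating $\av{P\cdot\tilde y}$ therefore gives, for finite $T$, the exact identity
\begin{equation}\label{identity}
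\begin{aligned}
&\J_T(\hat w)-\J_T(w)+\av{P\cdot\tilde y}(T)
=\int_0^T\big\langle(\sigma_1u-I(p_5-p_6))\tilde u+(\sigma_2v-Sp_1)\tilde v\big\rangle dt\\
&\qquad+\int_0^T\Big\langle\frac{\sigma_1}2\tilde u^2+\frac{\sigma_2}2\tilde v^2+(p_3-p_1)\tilde\Lambda\tilde S-(p_5-p_6)\tilde u\tilde I-p_1\tilde v\tilde S\Big\rangle dt .
\end{aligned}
\end{equation}

\begin{lemma}\label{l:adj}
Let $y_0\in\YM$, $T<\infty$ and $\J_T(w)\le K$. Let $P$ solve \eqref{adj} with $P(T)=0$. Then
\begin{gather}
S(t,x)\ge ce^{-C\sqrt t}\qquad(1\le t\le T),\label{lower}\\
\|P(t)\|_\infty\le Ce^{\gamma t/4},\qquad p_1\ge-C\qquad(0\le t\le T).\label{Pbound}
\end{gather}
\end{lemma}

\begin{proof}
We have $s\ge c$ on $[0,1]$, and $S(1)\ge c$ by \eqref{harnack}. For $t\ge1$, integration by parts gives $\av{\log S}'\ge-\av{\Lambda+v}$. By \eqref{decay} and \eqref{integrable}, $\int_0^t\av{\Lambda+v}\le C+C\sqrt t$. Jensen's inequality gives $s(t)\ge ce^{-C\sqrt t}$, and \eqref{harnack} gives \eqref{lower}.

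Let $\varphi\ge0$ be the solution of
\begin{equation}\label{phi}
-\partial_t\varphi=D_1\Delta\varphi-(\Lambda+v)\varphi+\rho_1\chi
\end{equation}
with $\varphi(T)=0$. Then $\av{S\varphi}'\ge-\rho_1\av{\chi S}$, so $\av{S\varphi}\le K$. For $t\le T-1$, \eqref{H1} and \eqref{lower} yield
\[
\|\varphi(t)\|_\infty\le\rho_1+C\av{\varphi(t+1)}\le Ce^{C\sqrt t}.
\]
For $t\ge T-1$ we simply have $\varphi\le\rho_1$.

Put $b(t)=\sup_{t\le r\le T}e^{-\gamma r/4}\|p_1(r)\|_\infty$. The last equation of \eqref{adj} gives $\|p_6(t)\|_\infty\le Ce^{\gamma t/4}b(t)$. Next,
\[
(p_3,p_4,p_5)(t)=\int_t^T\Phi(r,t)^*g(r)\,dr,\qquad |g|\le C(1+|p_1|+|p_6|).
\]
By \eqref{decay} with $\ell=1$, these three components are bounded by $C(1+e^{\gamma t/4}b(t))$. Hence
\[
\|p_1(t)-\varphi(t)\|_\infty\le\int_t^T\|\Lambda p_3\|_\infty\,dr\le C+C\int_t^Te^{-3\gamma r/4}b(r)\,dr .
\]
It follows that $b(t)\le C+C\int_t^Te^{-3\gamma r/4}b(r)\,dr$. Gronwall's lemma gives $b\le C$, and then $|p_1-\varphi|\le C$. This proves \eqref{Pbound}.
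\end{proof}

The central quantity in what follows is
\[
G(t)=\av{S(t)p_1(t)}.
\]
Whenever \eqref{decay} and \eqref{Pbound} hold, it satisfies
\begin{equation}\label{G}
G'=-\rho_1\av{\chi S}+\av{\xi Rp_1-\Lambda Sp_3}=-\rho_1\av{\chi S}+O(e^{-\gamma t/2}).
\end{equation}

\begin{theorem}\label{t:pmp}
Let $y_0\in\YM$, $\tau\in(0,\infty]$, and let $(y,w)$ be optimal. There is a solution $P$ of \eqref{adj} satisfying \eqref{Pbound} on $[0,\tau)$, with $p_6=0$ if $\xi=0$, such that
\begin{equation}\label{proj}
u=\max\Big(0,\min\Big(1,\frac{I(p_5-p_6)}{\sigma_1}\Big)\Big),\qquad
v=\chi\max\Big(0,\min\Big(\frac1n,\frac{Sp_1}{\sigma_2}\Big)\Big).
\end{equation}
If $\tau<\infty$, then $P(\tau)=0$. If $\tau=\infty$, then $G(t)\to0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Let $\tau<\infty$ and take $P(\tau)=0$. By Theorem \ref{t:state}, the last integral in \eqref{identity} is of second order in $\|\tilde w\|$. So the first integral is the derivative of $\J_\tau$, and it is nonnegative for all $\hat w\in\Uad$. This is equivalent to \eqref{proj}.

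For $\tau=\infty$ we use penalized finite-horizon problems, a device familiar from \cite{AK}. Let $w_T$ minimize $\J_T(\hat w)+\frac12\int_0^T\|\hat w-w\|_2^2\,dt$ over admissible $\hat w$. Comparison with $w$ gives
\[
\J_T(w_T)\le V_\infty,\qquad \int_0^T\|w_T-w\|_2^2\,dt\le2(V_\infty-V_T)\longrightarrow0 .
\]
The adjoint states $P_T$ with $P_T(T)=0$ satisfy \eqref{Pbound}, and their last component vanishes if $\xi=0$. By energy estimates and the Aubin--Lions lemma, a subsequence converges in $L^2((0,t)\times\Omega)$, for every $t$, to a solution $P$ of \eqref{adj} along $(y,w)$. The limit inherits these properties. The first-order condition for $w_T$ contains the additional term $w_T-w$, which tends to zero. Hence \eqref{proj} holds in the limit.

Finally, integrating \eqref{G} for $w_T$ over $(t,T)$ gives $|G_T(t)|\le V_\infty-\J_t(w_T)+Ce^{-\gamma t/2}$. Therefore $|G(t)|\le V_\infty-\J_t(w)+Ce^{-\gamma t/2}$, which tends to zero.
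\end{proof}

\section{Asymptotic form of the optimal solutions}\label{s:law}

In this section $y_0\in\YM$, $(y,w)$ is any optimal solution, and $P$ is given by Theorem \ref{t:pmp}. We write $G(\tau)=0$ also when $\tau=\infty$. The letter $t_0$ denotes a large constant, independent of $\tau$, which will be increased finitely many times. We begin with the orders of magnitude.

\begin{proposition}\label{p:order}
For $1\le t\le\tau$,
\begin{equation}\label{order}
ct^{-2}\le S\le Ct^{-2},\qquad |G|+v\le Ct^{-1},\qquad |p_1|\le Ct .
\end{equation}
\end{proposition}

\begin{proof}
On a bounded time interval the claim follows from \eqref{bounds}, \eqref{lower} and \eqref{Pbound}. We therefore consider $t_0\le t\le\tau$. By \eqref{lower}, exponentially small terms are $o(s(t))$, uniformly in $\tau$.

\emph{Step 1: comparison with the means.} We have
\begin{equation}\label{s}
s'=-\av{vS}+O(e^{-\gamma t}).
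\end{equation}
Hence $-C\le(\log s)'\le Ce^{-\gamma t/2}$. It follows that $s(t-1)\le Cs(t)$, and that $s(r)\le Cs(t)$ for $r\ge t$. By \eqref{harnack} and \eqref{H1}, $cs(t-1)\le S(t)\le Cs(t-1)+Ce^{-\gamma t}$. Together with \eqref{G}, $G(\tau)=0$ and \eqref{integrable}, this gives
\begin{equation}\label{cmp}
cs\le S\le Cs,\qquad -Cs\le G'\le-cs,\qquad 0\le G\le C .
\end{equation}

Choose a constant $C_1$ with $Z=p_1+C_1\ge0$. Then $-\partial_tZ=D_1\Delta Z-(\Lambda+v)Z+O(1)$. For $t\le\tau-1$, \eqref{H1} and \eqref{H2} give
\[
c\av{Z(t+1)}-C\le Z(t,x)\le C\av{Z(t+1)}+C .
\]
Thus $\sup Z(t)\le C\inf Z(t)+C$. This also holds for $t\ge\tau-1$, where $p_1=O(1)$. Since $\inf Z\le G/s+C_1\le\sup Z$, we obtain
\begin{equation}\label{p1}
cG/s-C\le p_1\le CG/s+C .
\end{equation}
By \eqref{proj} and \eqref{cmp}, it follows that $cG-Cs\le v\le CG+Cs$ on $\Omega_n$. For the lower bound we use $G\le C$ and decrease $c$ so that $cG\le1/n$. Now \eqref{s} yields
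\begin{equation}\label{logs}
cG-Cs\le-(\log s)'\le CG+Cs .
\end{equation}

\emph{Step 2: the rates.} By \eqref{integrable} and \eqref{logs}, $s(r)\le Cs(t)\exp(-c\int_t^rG)$ for $r\ge t$. Therefore
\[
G(t)^2=-2\int_t^\tau GG'\,dr\le Cs(t)\int_t^\tau G(r)e^{-c\int_t^rG}\,dr\le Cs(t).
\]
So $G'\le-cG^2$, which gives $G\le C/t$. For $t\ge2t_0$,
\[
t\,s(t)\le C\int_{t/2}^ts\le CG(t/2)\le C/t .
\]
Finally, \eqref{logs} gives $(s^{-1/2})'\le Cs^{-1/2}(G+s)\le C$, so $s\ge ct^{-2}$. The bounds on $S$, $v$ and $p_1$ now follow from Step 1.
\end{proof}

The next theorem is our main result. When $\tau=\infty$, its formulas are understood as their limits as $\tau\to\infty$.

\begin{theorem}\label{t:law}
Let $y_0\in\YM$ and $\tau\in[2,\infty]$. For $2\le t\le\tau$, every optimal solution satisfies
\begin{align}
v(t,x)&=\frac{\pi}{m\tau}\cot\frac{\pi t}{2\tau}+O\Big(\frac{\log t}{t^2}\Big)&&\text{on }\Omega_n,\label{vlaw}\\
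S(t,x)&=\frac{\pi^2\sigma_2}{2\rho_1m^2\tau^2\sin^2\frac{\pi t}{2\tau}}\Big(1+O\Big(\frac{\log t}t\Big)\Big)&&\text{on }\Omega,\label{Slaw}
\end{align}
and $u,E,A,I=O(e^{-\gamma t/2})$. For finite $\tau$,
\begin{equation}\label{Vlaw}
V_\tau=V_\infty-\frac{\pi^2\sigma_2}{2m\tau}+O\Big(\frac{\log\tau}{\tau^2}\Big).
\end{equation}
The constants are independent of $\tau$, of $y_0\in\YM$ and of the optimal solution.
\end{theorem}

\begin{proof}
The exponential bounds follow from \eqref{decay}, \eqref{Pbound} and \eqref{proj}. Formulas \eqref{vlaw} and \eqref{Slaw} are trivial for $t\le t_0$, so let $t_0\le t\le\tau$.

\emph{Step 1: reduction to a planar system.} Duhamel's formula and \eqref{H3} give, for $j\ge0$,
\begin{equation}\label{mix}
\pm\partial_tZ-D_1\Delta Z=O(t^{-j})\quad\Longrightarrow\quad Z-\av Z=O(t^{-j}).
\end{equation}
With the plus sign, this holds if $Z(t_0)=O(1)$. With the minus sign, it holds if $Z(\tau)=0$, or if $\tau=\infty$ and $Z$ grows at most polynomially. By \eqref{order} and \eqref{mix},
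\[
S=s+O(t^{-3}),\qquad p_1=\av{p_1}+O(1),\qquad\text{and hence}\qquad Sp_1=G+O(t^{-2}).
\]
Put $\nu=G/\sigma_2$. For $t_0$ large, $\nu\in[0,1/n]$. So \eqref{proj}, \eqref{s} and \eqref{G} give
\begin{equation}\label{first}
v=\chi\big(\nu+O(t^{-2})\big),\qquad s'=-m\nu s+O(t^{-4}),\qquad \nu'=-\frac{\rho_1m}{\sigma_2}s+O(t^{-3}).
\end{equation}
In the variables $a=m\nu$ and $Y=2\rho_1m^2s/\sigma_2$, this becomes
\[
a'=-\tfrac12Y+O(t^{-3}),\qquad Y'=-aY+O(t^{-4}).
\]

\emph{Step 2: integration.} We have $(Y-a^2)'=O(t^{-4})$ and $a(\tau)=0$. Put $b=Y(\tau)^{1/2}$, with $b=0$ if $\tau=\infty$. Then
\begin{equation}\label{energy}
Y=a^2+b^2+O(t^{-3}).
\end{equation}
By \eqref{order}, both $Y$ and $a^2+b^2$ are comparable to $t^{-2}$ when $t_0$ is large. Hence $a'=-\frac12(a^2+b^2)(1+O(1/t))$. The function
\[
\Theta(t)=\int_{a(t)}^\infty\frac{2\,dr}{r^2+b^2}
\]
satisfies $\Theta'=1+O(1/t)$ and $0<\Theta(t_0)\le\pi(a(t_0)^2+b^2)^{-1/2}\le C$. Therefore
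\[
\Theta(t)=t+O(\log t).
\]
If $\tau=\infty$, then $a=2/\Theta$. With \eqref{first} and \eqref{energy}, this gives \eqref{vlaw} and \eqref{Slaw}.

If $\tau<\infty$, then $\pi/b=\Theta(\tau)=\tau+O(\log\tau)$. The angle $\vartheta=b\Theta/2$ lies in $(0,\pi/2]$, and
\[
\vartheta=\frac{\pi t}{2\tau}\Big(1+O\Big(\frac{\log t}t\Big)\Big),\qquad
\sqrt{a^2+b^2}=\frac b{\sin\vartheta},\qquad a=\sqrt{a^2+b^2}\,\cos\vartheta .
\]
Replacing $\vartheta$ by $\pi t/(2\tau)$ changes $\sin\vartheta$ by a factor $1+O(t^{-1}\log t)$, and changes $\cos\vartheta$ by $O(t^{-1}\log t)$. Again \eqref{first} and \eqref{energy} give \eqref{vlaw} and \eqref{Slaw}.

\emph{Step 3: the value.} Let $\tau$ be finite and large. An optimal solution for the horizon $\tau+1$ costs at least $V_\tau$ on $(0,\tau)$. Applying \eqref{Slaw} to it gives
\[
V_{\tau+1}-V_\tau\ge\rho_1\int_\tau^{\tau+1}\av{\chi S}\,dt=\frac{\pi^2\sigma_2}{2m\tau^2}+O\Big(\frac{\log\tau}{\tau^3}\Big).
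\]
Conversely, extend an optimal control for the horizon $\tau$ by zero. Estimate \eqref{decay} remains valid up to $\tau+1$, and so $S\le\|S(\tau)\|_\infty+Ce^{-\gamma\tau}$ on $[\tau,\tau+1]$. Thus
\[
V_{\tau+1}-V_\tau\le\rho_1m\|S(\tau)\|_\infty+Ce^{-\gamma\tau}=\frac{\pi^2\sigma_2}{2m\tau^2}+O\Big(\frac{\log\tau}{\tau^3}\Big).
\]
Summing over the horizons $\tau,\tau+1,\dots$ and using Theorem \ref{t:exist} proves \eqref{Vlaw}.
\end{proof}

The shape of $\Omega_n$ enters at the next order. Let $\psi$ solve the Neumann problem
\begin{equation}\label{psi}
D_1\Delta\psi=\chi-m,\qquad\av\psi=0,
\end{equation}
and put $\Gamma=D_1\av{|\nabla\psi|^2}=-\av{\chi\psi}$. By elliptic regularity, $\psi$ is bounded. Also, $\Gamma>0$ exactly when $m<1$.

\begin{theorem}\label{t:shape}
Let $y_0\in\YM$ and $\tau=\infty$. For $t\ge2$, every optimal quarantine control satisfies
\[
v(t,x)=\frac2{mt}+\frac{8\Gamma}{m^3}\,\frac{\log t}{t^2}+O(t^{-2})\qquad\text{on }\Omega_n .
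\]
In particular, the order of the remainder in \eqref{vlaw} cannot be improved when $m<1$.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof and take $t\ge t_0$. Put $\beta=\rho_1-\nu\av{p_1}=O(1)$. By \eqref{first},
\[
\partial_tS-D_1\Delta S=-\chi\nu s+O(t^{-4}),\qquad -\partial_tp_1-D_1\Delta p_1=\chi\beta+O(t^{-1}).
\]
In particular, $-\av{p_1}'=m\beta+O(t^{-1})$. We also have $(\nu s)'=O(t^{-4})$ and $\beta'=O(t^{-1})$. Apply \eqref{mix} to the mean-zero functions $S-s-\nu s\psi$ and $p_1-\av{p_1}+\beta\psi$. By \eqref{psi}, the leading source terms cancel, and we get
\[
S=s(1+\nu\psi)+O(t^{-4}),\qquad p_1=\av{p_1}-\beta\psi+O(t^{-1}).
\]
Multiplying these expansions gives $G=s\av{p_1}+O(t^{-3})$ and
\[
Sp_1=G+(2\nu G-\rho_1s)\psi+O(t^{-3}).
\]
By \eqref{energy}, $\rho_1s=\frac12\sigma_2\nu^2+O(t^{-3})$. By \eqref{vlaw}, the constraints on $v$ are inactive on $\Omega_n$ for large $t$. Therefore $v=\chi(\nu+\frac32\nu^2\psi+O(t^{-3}))$.

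Put $g=\Gamma/m^2$. Equations \eqref{s} and \eqref{G} now read
\[
Y'=-aY\big(1-\tfrac52ga\big)+O(t^{-5}),\qquad a'=-\tfrac12Y(1-ga)+O(t^{-4}).
\]
Hence $(Y-a^2+ga^3)'=O(t^{-5})$, and so $Y=a^2-ga^3+O(t^{-4})$. It follows that
\[
(2/a)'=1-2ga+O(t^{-2})=1-4g/t+O(t^{-2}\log t).
\]
Thus $2/a=t-4g\log t+O(1)$. Since $v=a/m+O(t^{-2})$ on $\Omega_n$, the result follows.
\end{proof}

\section{Uniqueness of the optimal solutions}\label{s:unique}

If the force of infection and the return of recovered individuals are frozen, then $S$ is a convex function of $v$. This is the parabolic form of a known property of positive systems with diagonal controls \cite{Colaneri}. The rates in Proposition \ref{p:order} allow us to control the remaining terms uniformly in the horizon.

\begin{theorem}\label{t:unique}
Fix $\Omega$, $\Omega_n$, $n$, the coefficients and the weights. For every $M\ge1$ there is $\varepsilon_*>0$ with the following property. If $y_0\in\YM$ and $\av{E_0+A_0+I_0}\le\varepsilon_*$, then the optimal solution is unique for every $\tau\in(0,\infty]$.
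\end{theorem}

\begin{proof}
Let $(y,w)$ and $(\hat y,\hat w)$ be optimal, and let $P$ be the adjoint state of the first pair. Put
\[
\varepsilon^2=\int_0^\tau e^{\gamma t}\|X(t)\|_\infty^2\,dt,\qquad
\mathcal N=\|\tilde w\|+\sup_{t<\tau}\|\tilde S(t)\|_2<\infty .
\]
By \eqref{decay}, $\|X(t)\|_1\le C\varepsilon_*$. For $0<h\le1$ and $t\ge h$, \eqref{H1} and \eqref{decay} then give
\[
\|X(t)\|_\infty\le C\min\big(e^{-\gamma t},\ h+h^{-d/2}\varepsilon_*\big).
\]
Hence $\varepsilon^2\le Ch+C(h+h^{-d/2}\varepsilon_*)^{1/2}$. Choosing first $h$ and then $\varepsilon_*$, we can make $\varepsilon$ as small as we wish, uniformly in $\tau$.

\emph{Step 1: estimates for the differences.} With $\hat\Phi$ the evolution operator of the second pair,
\[
\tilde X(t)=\int_0^t\hat\Phi(t,r)\,(\Lambda\tilde S,\,0,\,-\tilde uI)(r)\,dr .
\]
The source term in the equation for $\tilde R$ is $(\alpha f+\hat u)\tilde I+p\eta\tilde A+\tilde uI$. By \eqref{decay} and the Cauchy--Schwarz inequality,
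\begin{equation}\label{Xtilde}
\|\tilde X(t)\|_2+\xi\|\tilde R(t)\|_2\le C\varepsilon\mathcal Ne^{-\gamma t/2}.
\end{equation}

Let $U$ and $\hat U$ be the evolution operators of $D_1\Delta-\Lambda-v$ and $D_1\Delta-\Lambda-\hat v$. The functions $S$ and $\hat S\exp(\int_0^t\|\hat\Lambda\|_\infty)$ are supersolutions of the respective equations. By \eqref{order}, both operators have norm at most $C(r/t)^2$ on $L^\infty$ for $1\le r\le t$. Using \eqref{H1} on $[r,r+1]$, and contractivity when $t\le r+1$, we get
\begin{equation}\label{U}
\|U(t,r)\|_{L^2\to L^2}+\|\hat U(t,r)\|_{L^2\to L^2}\le C\Big(\frac{1+r}{1+t}\Big)^2\qquad(0\le r\le t\le\tau).
\end{equation}
We have $\tilde S=Z+Z^\sharp$, where
\[
Z(t)=-\int_0^t\hat U(t,r)(\tilde vS)(r)\,dr,\qquad
Z^\sharp(t)=\int_0^t\hat U(t,r)(\xi\tilde R-\tilde\Lambda\hat S)(r)\,dr .
\]
By \eqref{order}, \eqref{Xtilde} and \eqref{U},
\begin{equation}\label{Z}
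\|Z(t)\|_2\le C\|\tilde v\|,\qquad\|Z^\sharp(t)\|_2\le C\varepsilon\mathcal N(1+t)^{-2}.
\end{equation}
For small $\varepsilon$, this implies $\mathcal N\le C\|\tilde w\|$.

\emph{Step 2: the convex part.} Write $p_1=\varphi+\varphi^\sharp$, where
\begin{equation}\label{phisharp}
\varphi^\sharp(t)=\int_t^\tau U(r,t)^*(\Lambda p_3)(r)\,dr,\qquad\text{so that}\qquad
\|\varphi^\sharp(t)\|_\infty\le C\varepsilon e^{-\gamma t/4}.
\end{equation}
Then $\varphi$ solves \eqref{phi}, and we claim that $\varphi\ge0$. If $\tau<\infty$, this follows from $\varphi(\tau)=0$. If $\tau=\infty$, then $\varphi(t)\ge U(T,t)^*\varphi(T)$ for all $T>t$. The right side tends to zero in $L^2$ as $T\to\infty$, by \eqref{order} and \eqref{U}.

For $\theta\in[0,1]$, let $S_\theta$ solve
\[
\partial_tS_\theta=D_1\Delta S_\theta-(\Lambda+v+\theta\tilde v)S_\theta+\xi R
\]
with the same initial value as $S$. Here $\Lambda$ and $R$ do not depend on $\theta$. This function equals $S$ at $\theta=0$ and $S+Z$ at $\theta=1$. The Feynman--Kac formula for reflected Brownian motion represents $S_\theta(t,x)$ as an integral, with nonnegative weights, of exponentials of affine functions of $\theta$. So it is convex in $\theta$, and
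\[
W=Z-\partial_\theta S_\theta|_{\theta=0}\ge0 .
\]
Moreover, $\partial_tW=D_1\Delta W-(\Lambda+v)W-\tilde vZ$ and $W(0)=0$. Testing with $\varphi$ gives, for finite $T\le\tau$,
\begin{equation}\label{convex}
-\int_0^T\av{\varphi\tilde vZ}\,dt=\av{\varphi W}(T)+\rho_1\int_0^T\av{\chi W}\,dt\ge0 .
\end{equation}

\emph{Step 3: conclusion.} The first integral in \eqref{identity} is nonnegative by \eqref{proj}. In the second, we write
\[
p_1\tilde v\tilde S=\varphi\tilde vZ+\varphi^\sharp\tilde vZ+p_1\tilde vZ^\sharp
\]
and apply \eqref{convex} to the first term. By \eqref{Pbound}, \eqref{Xtilde}, \eqref{Z} and \eqref{phisharp}, the terms $(p_3-p_1)\tilde\Lambda\tilde S$, $(p_5-p_6)\tilde u\tilde I$ and $\varphi^\sharp\tilde vZ$ each contribute at most $C\varepsilon\|\tilde w\|^2$ in absolute value. Since $|p_1|\le C(1+t)$, we also have
\[
\int_0^T\av{|p_1\tilde vZ^\sharp|}\,dt\le C\varepsilon\mathcal N\int_0^T\frac{\|\tilde v(t)\|_2}{1+t}\,dt\le C\varepsilon\|\tilde w\|^2 .
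\]
If $\tau<\infty$, the boundary term $\av{P\cdot\tilde y}(T)$ vanishes at $T=\tau$. If $\tau=\infty$, it tends to zero as $T\to\infty$. Indeed, $p_1\tilde S=O(1/T)$ and the other products are exponentially small, since $p_6=0$ when $\xi=0$. We conclude that
\[
0=\J_\tau(\hat w)-\J_\tau(w)\ge\big(\tfrac12\min(\sigma_1,\sigma_2)-C\varepsilon\big)\|\tilde w\|^2 .
\]
For small $\varepsilon$, this forces $\hat w=w$.
\end{proof}

We now show that uniqueness cannot hold for all data and weights. In our example the uncontrolled outbreak occurs shortly before the end of the planning period. A weak quarantine brings almost no benefit, whereas a stronger one postpones the outbreak beyond the horizon.

\begin{theorem}\label{t:non}
Fix $\Omega$, $\Omega_n$, $n$ and the coefficients as in Section \ref{s:model}, and fix $\rho_3,\rho_4,\rho_5>0$. Put $\zeta=m/(288C_0^2)$, with $C_0$ from \eqref{bounds}. For finite $\tau$, take $\rho_1=\tau^{-2}$ and the constant data
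\[
S_0=\tau,\qquad E_0=e^{-(1-3\zeta)\delta\tau^2},\qquad Q_0=A_0=I_0=R_0=0 .
\]
If $\tau$ is large enough, there exist $\sigma_1,\sigma_2>0$ for which $\J_\tau$ has at least two optimal controls.
\end{theorem}

\begin{proof}
In this proof, constants depend only on the quantities fixed in the first sentence of the theorem. Note that $\sum_i\av{y_i}\le\tau+1$. Put $\mathcal B(v)=\frac12\|v\|^2$. In Steps 1--3 we take $u=0$ and write
\[
\mathcal I(v)=\int_0^\tau\av{\rho_3E+\rho_4A+\rho_5I}\,dt .
\]

\emph{Step 1: a formula for $\mathcal I$.} Define $\kappa,c_A,c_I,c_R$ by
\[
k\kappa=\rho_3+(1-z)kc_A+zkc_I,\qquad \eta c_A=\rho_4+(1-p)\eta c_I+p\eta c_R,\qquad fc_I=\rho_5+\alpha fc_R,
\]
where $c_R=\kappa$ if $\xi>0$ and $c_R=0$ if $\xi=0$. Eliminating $c_A$ and $c_I$ gives $\kappa=\kappa_0+\lambda c_R$, with $\kappa_0>0$ and $\lambda=\alpha+(1-\alpha)(1-z)p<1$. So the system is solvable, with $\kappa,c_A,c_I>0$.

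The function $W=\av{\kappa(S+E)+c_AA+c_II+c_RR}$ satisfies
\[
W'=-\av{\rho_3E+\rho_4A+\rho_5I}-\kappa\av{vS}\le0 .
\]
Hence
\begin{equation}\label{I}
\mathcal I(v)=\kappa(\tau+E_0)-\kappa\av{Q(\tau)}-W(\tau)\le\kappa(\tau+1).
\end{equation}
In particular, $\int_0^\tau\av{E+A+I}\le C\tau$. The equation for $R$ then gives $\xi\int_0^\tau\av R\le C\tau$. Thus
\begin{equation}\label{Wrest}
\int_0^\tau(W-\kappa s)\,dt\le C\tau,
\end{equation}
and the integrand is nonnegative.

\emph{Step 2: weak quarantine.} Suppose that $\mathcal B(v)\le B_0:=\zeta^2/(2C_0^2\tau)$. By \eqref{bounds}, $\av{Q(t)}\le C_0\tau^{3/2}\|v\|\le\zeta\tau$ for $t\le\tau$. Also $E\ge E_0e^{-kt}>0$ and $\av{\log E}'\ge\delta s-k$. By Jensen's inequality,
\begin{equation}\label{logE}
\delta\int_r^\tau s\,dt\le k\tau+\log(\tau+1)-\av{\log E(r)}\qquad(0\le r\le\tau).
\end{equation}
Taking $r=0$ gives $\int_0^\tau s\le(1-3\zeta)\tau^2+C\tau$.

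Assume that $\int_0^{(1-\zeta)\tau}\av E\le1$. Since $\av{S+E+Q}'\ge-k\av E$, we would have $s\ge(1-\zeta)\tau-k-\av E$ on $[0,(1-\zeta)\tau]$. This gives $\int_0^\tau s\ge(1-2\zeta)\tau^2-C\tau$, a contradiction for large $\tau$.

So $\av{E(t_1)}\ge1/\tau$ for some $t_1\le(1-\zeta)\tau$. By \eqref{H2}, $E(t_1+1)\ge c/\tau$. Then \eqref{logE} gives $\int_{t_1+1}^\tau s\le C\tau$. As $W$ is nonincreasing, \eqref{Wrest} yields $(\zeta\tau-1)W(\tau)\le C\tau$, and so $W(\tau)\le C$. By \eqref{I},
\begin{equation}\label{weak}
\mathcal I(v)\ge\kappa(1-\zeta)\tau-C\qquad\text{whenever }\mathcal B(v)\le B_0 .
\end{equation}

\emph{Step 3: stronger quarantine.} Let $v_1=\nu\chi$ with the constant $\nu=12\zeta/(m\tau)$. It is admissible for large $\tau$. We have $B_1:=\mathcal B(v_1)=72\zeta^2/(m\tau)$, and the choice of $\zeta$ gives $B_0=2\zeta B_1$.

With $\psi$ from \eqref{psi}, put $\psi_1=\psi-\inf\psi$ and $b=1+\nu\|\psi_1\|_\infty=1+O(1/\tau)$. The function $\tau e^{-\nu mt/b}(1+\nu\psi_1)$ is a supersolution of $\partial_t-D_1\Delta+\nu\chi$. Hence, as long as $\xi\int_0^t\|R\|_\infty\le1$,
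\[
S\le g(t):=b\tau e^{-\nu mt/b}+1\le2\tau .
\]
Since $\zeta\le1/24$,
\[
\int_0^\tau g\le\frac{1-e^{-12\zeta}}{12\zeta}\,\tau^2+C\tau\le(1-5\zeta)\tau^2+C\tau .
\]
Let $C_1=2(\mu+1-q)+k+\eta+f$ and $h(t)=E_0\exp(\delta\int_0^tg+C_1\sqrt\tau\,t)$. On the same time interval, $h(t)(1,\tau^{-1/2},\tau^{-1/2},\tau^{-1/2})$ is a supersolution of the cooperative linear system satisfied by $(E,A,I,R)$. On $[0,\tau]$,
\[
h\le\exp(-2\zeta\delta\tau^2+C\tau^{3/2}).
\]
For large $\tau$, the quantity $\xi\int_0^t\|R\|_\infty$ therefore never reaches $1$. So these bounds hold on all of $[0,\tau]$, and $\mathcal I(v_1)\le1$.

\emph{Step 4: choice of the weights.} Fix a large $\tau$ and allow $u$ again. Write $\J_\tau(u,v)=\mathcal K(u,v)+\sigma_2\mathcal B(v)$. The term with $\rho_1$ lies between $0$ and $2$, so
\[
\mathcal K(0,0)\le\kappa\tau+C,\qquad\mathcal K(0,v_1)\le3 .
\]
By Theorem \ref{t:state}, there is $r_0>0$ such that a treatment with $\|u\|\le r_0$ changes the infection cost by at most $1$, uniformly in $v$. Take $\sigma_1=2\kappa\tau/r_0^2$, so that any other treatment costs at least $\kappa\tau$. By \eqref{weak},
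\[
\mathcal K(u,v)\ge\kappa(1-\zeta)\tau-C\qquad\text{whenever }\mathcal B(v)\le B_0 .
\]
If $\mathcal B(v)=B_0=2\zeta B_1$, it follows, since $\tau$ is large, that for every $\sigma_2>0$,
\[
\J_\tau(u,v)>(1-2\zeta)\J_\tau(0,0)+2\zeta\J_\tau(0,v_1)\ge V_\tau .
\]
Thus no optimal control has $\mathcal B(v)=B_0$.

Let $\Sigma_-$ and $\Sigma_+$ be the sets of $\sigma_2>0$ for which some optimal control has $\mathcal B\le B_0$, respectively $\mathcal B\ge B_0$. They cover $(0,\infty)$. Comparison with $(0,0)$ shows that large $\sigma_2$ lie in $\Sigma_-$. Comparison with $(0,v_1)$ shows that small $\sigma_2$ lie in $\Sigma_+$.

Both sets are closed in $(0,\infty)$. To see this, let $w_j$ be optimal for weights $\sigma_{2,j}\to\sigma_2>0$. Pass to a subsequence along which $w_j$ converges weak-$*$ to $w$, and $\mathcal K(w_j)$ and $\mathcal B(v_j)$ converge. The value is continuous in $\sigma_2$, because $\mathcal B$ is bounded on $\Uad$. By lower semicontinuity of $\mathcal K$ and $\mathcal B$,
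\[
V_\tau\le\mathcal K(w)+\sigma_2\mathcal B(v)\le\lim\mathcal K(w_j)+\sigma_2\lim\mathcal B(v_j)=V_\tau .
\]
So $w$ is optimal and $\mathcal B(v)=\lim\mathcal B(v_j)$.

Since $(0,\infty)$ is connected, some $\sigma_2$ lies in $\Sigma_-\cap\Sigma_+$. For this weight, one optimal control has $\mathcal B<B_0$ and another has $\mathcal B>B_0$.
\end{proof}

\section{Application to COVID-19 and some discussions}

The COVID-19 example of \cite{EEM} uses $\Omega=(0,1)$ and
\begin{gather*}
\eta=f=0.3,\quad k=0.54,\quad z=0.1,\quad p=0.02,\quad\alpha=0.995,\\
\xi=D_i=10^{-3},\quad\delta=\mu=10^{-5},\quad q=0.9995 .
\end{gather*}
These coefficients satisfy our assumptions, and constant initial data satisfy those of \cite{EEM}. Theorem \ref{t:non} therefore contradicts the uniqueness assertion of \cite[Theorem 4.3]{EEM} for these very coefficients. It uses other data and another horizon than the simulation reported there, and it does not decide uniqueness for that simulation.

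Theorem \ref{t:law} describes how quarantine should be relaxed. For $1\ll t\ll\tau$, the optimal rate is close to $2/(mt)$, so halving the quarantined volume doubles the rate. The transmission coefficients, the weights and the initial data affect only the remainder in \eqref{vlaw}. Even when several optimal quarantine controls exist, any two differ by $O(t^{-2}\log t)$.

The authors of \cite{EEM} ask about the role of the number $n$ of regions. At fixed $m$, it does not appear in the leading term. Suppose that $(0,1)$ is cut into $n$ equal cells, with a quarantine interval of length $m/n$ at the center of each. Integrating \eqref{psi} gives
\[
\Gamma=\frac{m^2(1-m)^2}{12D_1n^2}.
\]
So spreading the same volume over $n$ evenly spaced regions divides the logarithmic correction in Theorem \ref{t:shape} by $n^2$.

These statements are asymptotic. Their constants may be large when diffusion is slow, and we make no claim of accuracy on the twenty-day horizon of \cite{EEM}. They also use two features of the model: susceptible individuals carry a cost, and quarantined individuals do not return to the susceptible class.

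\section{Conclusion}

We have extended the optimal control theory of the spatial SQEIAR model to all dimensions and to finite and infinite horizons. For positive weights and data in $\YM$, the optimality system can be solved asymptotically. This gives the cotangent law for every optimal quarantine and the exact rate of convergence of the optimal cost. Uniqueness holds for small initial outbreaks, uniformly in the horizon, and it fails in general.

\medskip
\noindent\textbf{Future Direction:} Our example of non-uniqueness relies on a finite horizon, and we do not know whether uniqueness can fail for $\tau=\infty$. It would also be useful to estimate the threshold $\varepsilon_*$ explicitly, and to find the law that replaces \eqref{vlaw} when individuals leave quarantine.

\end{document}
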